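\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{example}[thm]{Example}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\E{\mathbb E}
\def\Y{\mathcal Y}
\def\K{\mathcal K}
\def\G{\mathcal G}
\def\one{\mathbf 1}
\def\al{\alpha}
\def\la{\lambda}
\def\de{\delta}
\def\ep{\epsilon}
\def\si{\sigma}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\ee{\mathrm e}

\begin{document}

\title{Sharp noise thresholds for the recovery\\ of hidden periodicities}
\author{Claude}
\date{Autonomous unpublished manuscript}
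\maketitle

\begin{abstract}
We study how strong the noise in the signal
$x(t)=\sum_{n=1}^N\al_n\ee^{-\ii\la_nt}+\ep_t$, $t\in\NN$, may be if $N$,
$\la_n$, and $\al_n$ are to be recovered almost surely. We construct one
estimator that is strongly consistent for all noise classes of Karabash and
Prestin and for every independent symmetric noise satisfying a condition on
its concentration functions. Neither moments nor knowledge of the laws or
scales of $\ep_t$ are needed. For example, it suffices that
$\ep_t/\sqrt t\to0$ in probability. The concentration condition is sharp.
For independent centered noise with $\E|\ep_t|^p=O(\si_t^p)$, where $1<p\le2$
and $\si_t\ge1$ is non-decreasing, recovery is possible if and only if
$\sum_{t\le m}\si_t^{-p/(p-1)}$ is not $O(\ln m)$. For smooth isotropic noise
of threshold strength, including Gaussian and Cauchy noise, we find the exact
critical amplitude.
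\end{abstract}

MSC-classes: 94A12, 62F12, 62G35, 42A61, 60G30

\tableofcontents

\section{Introduction}

Let a complex time series be given by
\begin{equation}\label{e:x}
x(t)=y(t)+\ep_t,\qquad y(t)=\sum_{n=1}^N\al_n\ee^{-\ii\la_nt},\qquad t\in\NN .
\end{equation}
The number $N\ge0$, the pairwise different frequencies $\la_n\in[-\pi,\pi)$,
and the amplitudes $\al_n\in\CC\setminus\{0\}$ are unknown, and so is the law
of the random noise $\ep=(\ep_t)$. An estimator computes from
$x(1),\dots,x(m)$ a number $\wh N_m$ and a list of $\wh N_m$ pairs of complex
numbers. It is \emph{strongly consistent} if, almost surely (a.s.),
$\wh N_m=N$ for large $m$ and the suitably numbered pairs converge to
$(z_n,\al_n)$, where $z_n:=\ee^{\ii\la_n}$.

Karabash and Prestin \cite{KP} constructed such estimators for several classes
of noise with heavy tails or growing variances. They asked how far the
assumptions can be relaxed before recovery becomes impossible
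\cite[Problem 1]{KP}.

The purpose of this paper is to locate that boundary for the model
(\ref{e:x}). We prove consistency under much weaker assumptions on the noise,
show that the new assumptions cannot be weakened in their own terms, and
determine which periodicities remain recoverable on the boundary.

\textbf{Notation.} We put $\ZZ^+:=\NN\cup\{0\}$, $s_+:=\max(s,0)$, and
$\ell_m:=1+\ln m$. The dyadic blocks are
$B_k:=\{t\in\NN:2^k\le t<2^{k+1}\}$, $k\in\ZZ^+$. Terms of a sequence are
written as $u_t$ or $u(t)$, and $\|\cdot\|_\infty$ is the supremum over
$\theta\in\RR$. For $z\in\CC$,
\[
\kappa(z):=\frac{z}{\max(1,|z|)},\qquad \phi(z):=\min(|z|,|z|^2).
\]
The map $\kappa$ is $1$-Lipschitz, $|\kappa(z)|^2\le\phi(z)$, and
$|z-\kappa(z)|\le\phi(z)$. A nonnegative sequence $(c_k)_{k\ge0}$ is called
\emph{moderate} if $\sum_{k<K}c_k^2=O(K)$. A sequence dominated for large $k$
by a finite linear combination of moderate sequences is moderate. We often use
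Abel's inequality: if $c_t\ge0$ is monotone on a finite interval $B$ of
integers, then
\begin{equation}\label{e:Abel}
|1-\ee^{\ii\theta}|\,\Big|\sum_{t\in B}c_t\ee^{\ii t\theta}\Big|
\le2\max_{t\in B}c_t .
\end{equation}

\section{Main results and underlying techniques}

Strongly consistent determination of $N$ under a fourth moment assumption goes
back at least to Kavalieris and Hannan \cite{KH}. For known $N$ and
independent identically distributed (i.i.d.) heavy-tailed errors, least
squares and least absolute deviations have been analyzed, see \cite{NIK,NK}.
The main theorem of \cite{KP} recovers all parameters, including $N$, in each
of the following cases:
\begin{itemize}
\item[(N1)] $\ep_t$ are i.i.d., centered, and $\E(|\ep_t|\ln|\ep_t|)<\infty$;
\item[(N2)] $\ep_t$ are i.i.d., symmetric, and
$\E(|\ep_t|\ln\ln(|\ep_t|+\ee))<\infty$;
\item[(N3)] $\ep_t$ are independent, symmetric, and $\E|\ep_t|^2=O(t^\nu)$ for
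some $\nu<1$.
\end{itemize}
It also covers a more technical class (N4) of independent symmetric noises,
all of which satisfy $\sum_tt^{-2}\E|\ep_t|^2<\infty$.

The closest threshold result known to us is due to Lev, Peled, and Peres
\cite[Theorem 1.3]{LPP}. They observe a single periodicity
$g_t\ee^{-\ii\la t}$, $t\in\ZZ$, with a known envelope $g_t$ of non-increasing
modulus, in standard Gaussian noise. They prove that $\la$ can be recovered if
$\limsup(\ln m)^{-1}\sum_{|t|<m}|g_t|^2$ exceeds one absolute constant, and
that detection is impossible if it is below a smaller one. Thus the role of
the logarithm in the Gaussian problem is their discovery.

For independent centered errors with unequal $p$-th moments, Baraud and
Maillard \cite{BM} estimate a regression function with mean absolute error of
order $(m^{-1}\sum_{t\le m}\E|\ep_t|^p)^{1/p}(D/m)^{1-1/p}$. Here $D$ is a
Vapnik--Chervonenkis dimension, which grows at least like $\ln m$ for
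sinusoids with a free frequency. Their bound therefore calls for moments of
average size $o((m/\ln m)^{p-1})$, and it does not address $N$.

To describe our noise classes, we associate with a real random sequence $\xi$
and $\de\in(0,1]$ the block concentration function
\[
Q_k(\xi,\de):=\min_{A\subset B_k,\ |A|\ge\de2^k}\ \sup_{a\in\RR}\
\frac1{|A|}\sum_{t\in A}\Pr(a<\xi_t\le a+1).
\]
We also fix a \emph{window}, that is, an array $(b_{m,t})_{1\le t\le m}$ such
that
\begin{equation}\label{e:b}
b_{m,1}\ge\dots\ge b_{m,m}\ge0,\qquad \sum_{t\le m}b_{m,t}^2=O(\ell_m),\qquad
\sup_m\frac1{\ell_m}\sum_{t\le m}b_{m,t}=\infty .
\end{equation}
The \emph{standard window} is $b_{m,t}=\sqrt{\ell_m}/t$. Let $\E_{t-1}$ denote
conditional expectation given $\ep_1,\dots,\ep_{t-1}$. Theorem \ref{t:main}
provides one estimator that is strongly consistent for both of the following
classes:
\begin{itemize}
\item[(S)] $\ep_t$ are independent and symmetric, and for $\xi=\re\ep$, for
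$\xi=\im\ep$, and for every $\de\in(0,1]$,
\begin{equation}\label{e:S}
\limsup_{K\to\infty}\frac1K\sum_{k<K}2^kQ_k(\xi,\de)^2=\infty ;
\end{equation}
\item[(C)] $\ep_t$ are integrable, $\E_{t-1}\ep_t=0$, and
$\sum_{t\le m}\E_{t-1}\phi(b_{m,t}\ep_t)=O(\ell_m)$ a.s.
\end{itemize}
With the standard window, these classes together contain (N1)--(N4). In (N3),
the variance bound can be replaced by the requirement that
$\ep_t/\sqrt t\to0$ in probability, at an unknown and arbitrarily slow rate.
It is even enough that $\sqrt t\,\Pr(|\ep_t|\le1)\to\infty$, so that all but a
vanishing fraction of the samples may be arbitrarily large.

Theorem \ref{t:sharp} shows that (\ref{e:S}) is sharp for every prescribed
sequence of concentrations. It also gives the exact criterion for centered
noise with $p$-th moments, where the borderline is
$\E|\ep_t|^p\asymp t^{p-1}$ without a logarithm. Theorem \ref{t:crit}
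expresses the critical amplitude at the threshold through Fisher information.
Its Gaussian case closes the gap between the two constants of \cite{LPP} for
signals indexed by $\NN$.

The proofs combine the following ingredients.
\begin{itemize}
\item Candidate signals are judged by their residuals and selected from an
increasing sequence of compact sets. This is in the spirit of the topological
approach to testing of Dembo and Peres \cite{DP}. It removes the need to know
at which sample sizes the data are informative.

\item On each dyadic block we use a Fourier-weighted symmetry statistic of
Kolmogorov--Smirnov type; see \cite{B} for the unweighted statistic and
\cite{KD} for weighted empirical processes in regression. We add the squares
over the blocks \emph{before} maximizing over the frequency. The searches for
the frequency and for the unknown noise scales then cost only a constant per
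block, and no logarithm is lost.

\item Centered noise is treated by bounded influence functions, as in robust
mean estimation \cite{C}, and by the grid argument of Salem and Zygmund
\cite{SZ}. For the standard window, the resulting statistic is a clipped
version of the anti-derivative used in \cite{KP}.

\item For the lower bounds we randomize the frequency, as in \cite{LPP}. The
exact constant comes from a truncation of the second moment, a device familiar
from Gaussian multiplicative chaos \cite{Be}. Our version needs no Gaussian
structure.
\end{itemize}

\section{Consistent recovery under unknown noise}

\subsection{Main setting and selection rule}

Let $\Y$ be the vector space of all sequences $y$ of the form (\ref{e:x}). It
is closed under taking real and imaginary parts, and each $y\in\Y$ determines
its parameters up to their order. We write $u_m\to u$ in $\Y$ if the numbers
of periodicities agree for large $m$ and the suitably numbered pairs
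$(z_n,\al_n)$ converge. This convergence is metrizable and implies
$u_m(t)\to u(t)$ for each $t$. The sets
\[
\Y_j:=\{y\in\Y:\ N\le j,\ \ 1/j\le|\al_n|\le j,\ \
|z_n-z_{n'}|\ge1/j\text{ for }n\ne n'\},\quad j\in\NN,
\]
are compact, contain $0$, and increase to $\Y$.

By a \emph{criterion} we mean a sequence of functions $\Psi_m(x,u)\ge0$,
$u\in\Y$, that is non-decreasing in $m$ and has two further properties:
$\Psi_m(\cdot,u)$ is a Borel function of $x(1),\dots,x(m)$, and for each $m$
the functions $\Psi_m(x,\cdot)$, $x\in\CC^\NN$, are equicontinuous.

Let a criterion and nonempty compact sets
$\K_1\subset\K_2\subset\dots\subset\Y$ be given. Choose finite sets
$\G_{j,m}\subset\K_j$ such that for each $u\in\K_j$ some $u'\in\G_{j,m}$
satisfies $\sup_x|\Psi_m(x,u)-\Psi_m(x,u')|\le1$. Define $\wh y_m$ as the
$u$-component of the first minimizer, in a fixed order, of
\begin{equation}\label{e:sel}
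j+\Psi_m(x,u),\qquad 1\le j\le m,\quad u\in\G_{j,m}.
\end{equation}
This is a measurable function of $x(1),\dots,x(m)$. The parameters of
$\wh y_m$ are our estimators, so strong consistency means that $\wh y_m\to y$
in $\Y$ a.s.

\begin{lem}\label{l:sel}
Fix $x$. If $y$ is the only element $u$ of $\bigcup_j\K_j$ with
$\sup_m\Psi_m(x,u)<\infty$, then $\wh y_m\to y$ in $\Y$.
\end{lem}

\begin{proof}
Let $y\in\K_{j_0}$ and take an integer $J\ge j_0+1+\sup_m\Psi_m(x,y)$. For
$m\ge j_0$ the minimum of (\ref{e:sel}) is at most $J$. Hence
$\wh y_m\in\K_J$ and $\Psi_l(x,\wh y_m)\le J$ for $l\le m$. Every limit point
$u$ of $(\wh y_m)$ satisfies $\Psi_l(x,u)\le J$ for all $l$, and so equals
$y$. Since $\K_J$ is compact, the claim follows.
\end{proof}

\subsection{Recovery by residual statistics}

For $r\in\ZZ^+$ and $s\in\RR$, put $\psi_r(s):=\sgn(s)\min\{1,(|s|-r)_+\}$.
These functions are odd, non-decreasing, and $1$-Lipschitz, and
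$\sum_r\psi_r(s)=s$. For a real sequence $e$ and $K\in\NN$, let
\begin{equation}\label{e:T}
D_k(e,\theta):=2^{-k/2}\max_{r\in\ZZ^+}
\Big|\sum_{t\in B_k}\psi_r(e_t)\ee^{\ii t\theta}\Big|,\qquad
T_K(e):=\Big\|\frac1K\sum_{k<K}D_k(e,\theta)^2\Big\|_\infty^{1/2}.
\end{equation}
For a complex sequence $e$, let $T_K(e):=T_K(\re e)+T_K(\im e)$ and
\[
U_m(e):=\frac1{\ell_m}\Big\|\sum_{t\le m}\kappa(b_{m,t}e_t)
\ee^{\ii t\theta}\Big\|_\infty,\qquad
V_m(e):=\frac1{\ell_m}\sum_{t\le m}|\kappa(b_{m,t}e_t)|^2 .
\]
We combine these statistics into
\[
\Phi_m(e):=\max_{l\le m}\big(U_l(e)-V_l(e)\big)_+
+\min\Big\{\max_{2^K\le m+1}T_K(e),\ \max_{l\le m}V_l(e)\Big\}.
\]
This is a Lipschitz function of $e_1,\dots,e_m$, and it is non-decreasing in
$m$. Hence $\Phi_m(x-u)$ is a criterion.

\begin{thm}[consistent recovery]\label{t:main}
Let $\wh y_m$ be defined by (\ref{e:sel}) with $\K_j=\Y_j$ and
$\Psi_m(x,u)=\Phi_m(x-u)$. If the noise satisfies (S) or (C), then there is an
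event of probability one on which, for every $y\in\Y$, the estimators computed
from $x=y+\ep$ satisfy $\wh y_m\to y$ in $\Y$.
\end{thm}

Before turning to the proof, we verify (S) and (C) in the cases announced
above.

\begin{example}\label{ex:S}
Suppose that $s_k\ge1$ and that $\Pr(|\ep_t|\le s_k)\ge p_k$ for all but
$o(2^k)$ indices $t\in B_k$. For fixed $\de$ and large $k$, this inequality
holds on at least half of each set $A$ in the definition of $Q_k$. The
interval $[-s_k,s_k]$ is covered by at most $3s_k$ intervals $(a,a+1]$. So
$Q_k\ge p_k/(6s_k)$ for both $\re\ep$ and $\im\ep$, and (\ref{e:S}) holds
unless $2^{k/2}p_k/s_k$ is moderate. In particular, (\ref{e:S}) holds in the
following cases.
\begin{itemize}
\item[(a)] $\ep_t/\sqrt t\to0$ in probability. Take $p_k=1/2$ and
$s_k=o(2^{k/2})$. This includes (N2) and (N3).
\item[(b)] $\sqrt t\,\Pr(|\ep_t|\le1)\to\infty$. Take $s_k=1$.
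\item[(c)] $\inf_t\Pr(|\ep_t|\le\si_t)>0$, where $\si_t\ge1$ is non-decreasing
and $\sum_{t\le m}\si_t^{-2}$ is not $O(\ell_m)$. Take $s_k=\si_{2^{k+1}}$ and
use $2^{k+1}s_k^{-2}\ge\sum_{t\in B_{k+1}}\si_t^{-2}$.
\end{itemize}
\end{example}

\begin{example}
For the standard window, $\phi(b_{m,t}z)\le\ell_m\phi(z/t)$. So every
martingale difference sequence with $\sum_t\E\phi(\ep_t/t)<\infty$ satisfies
(C). This includes (N4). It includes (N1) as well, because
$\sum_t\phi(z/t)\le|z|\,(3+(\ln|z|)_+)$.
\end{example}

\subsection{Proof of Theorem \ref{t:main}}

In the next two lemmas, $\xi=(\xi_t)$ is any sequence of independent real
random variables, and
\[
W_k(\theta):=2^{-k/2}\sup_{s\in\RR}\Big|\sum_{t\in B_k}
\big(\one\{\xi_t\le s\}-\Pr(\xi_t\le s)\big)\ee^{\ii t\theta}\Big| .
\]
By right continuity, the supremum may be restricted to rational $s$. Both
$W_k$ and $D_k$ are even and $2\pi$-periodic in $\theta$.

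\begin{lem}\label{l:W}
Almost surely, $\|\sum_{k<K}W_k^2\|_\infty=O(K)$.
\end{lem}

\begin{proof}
Fix $k$ and $\theta$. Let $\omega_t$ be independent uniform signs, independent
of $\xi$, and put
\[
Z:=2^{-k/2}\sup_s\Big|\sum_{t\in B_k}\omega_t\one\{\xi_t\le s\}
\ee^{\ii t\theta}\Big| .
\]
Condition on $\xi$ and order $B_k$ by increasing $\xi_t$. Each sum above
becomes a partial sum of the independent symmetric variables
$\omega_t\ee^{\ii t\theta}$. L\'evy's maximal inequality, followed by
Hoeffding's inequality for the real and imaginary parts, gives
$\Pr(Z>a)\le8\ee^{-a^2/4}$. Hence $\E\exp(Z^2/8)\le9$. By the symmetrization
inequality, $\E G(W_k(\theta))\le\E G(2Z)$ for convex increasing $G$, and so
$\E\exp(W_k(\theta)^2/32)\le9$. Different blocks are independent, whence
\[
\Pr\Big(\sum_{k<K}W_k(\theta)^2>160K\Big)\le9^K\ee^{-5K}.
\]
Since $36<\ee^5$, the Borel--Cantelli lemma shows that a.s., for large $K$,
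the sum is at most $160K$ at all $4^K$ points $\theta=2\pi j4^{-K}$. For $k<K$
the function $W_k$ has Lipschitz constant at most $2^{3k/2+1}\le4^K$. Passing
to the nearest grid point thus changes each $W_k$ by at most $\pi$.
\end{proof}

Since $\psi_r(s)=\int_r^{r+1}(1-\one\{s\le a\}-\one\{s\le-a\})\,\dd a$, we
have
\begin{equation}\label{e:DW}
D_k(\xi,\theta)\le2W_k(\theta)+2^{-k/2}\sup_r
\Big|\sum_{t\in B_k}\E\psi_r(\xi_t)\,\ee^{\ii t\theta}\Big| .
\end{equation}
For symmetric $\xi_t$ the last term vanishes, and so
$\sup_KT_K(\xi)<\infty$ a.s.

\begin{lem}\label{l:Q}
The following holds on the almost sure event of Lemma \ref{l:W}. Let $v\in\Y$
be real and nonzero. If the sequences $D_k(\xi,\la)$ and $D_k(\xi+v,\la)$ are
moderate for every frequency $\la$ of $v$, then $2^{k/2}Q_k(\xi,\de)$ is
moderate for some $\de\in(0,1]$.
\end{lem}

\begin{proof}
Write $v_t=\sum_n\beta_n\ee^{-\ii\la_nt}$. Put $M:=\sup_t|v_t|$,
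$\gamma:=\frac13\sum_n|\beta_n|^2$, and $\de:=\gamma/M^2$. The mean of $v_t^2$
over $B_k$ tends to $3\gamma$. For large $k$ it is at least $2\gamma$, and
then the set $A_k:=\{t\in B_k:v_t^2\ge\gamma\}$ has at least $\de2^k$
elements. By the definition of $Q_k$, there are intervals $I_k=(a_k,a_k+1]$
such that, for large $k$,
\begin{equation}\label{e:low}
2^{-k/2}\sum_{t\in B_k}v_t^2\Pr(\xi_t\in I_k)\ge
\frac{\gamma\de}2\,2^{k/2}Q_k(\xi,\de).
\end{equation}
Let $Z_k:=2^{-k/2}\sum_{t\in B_k}v_t^2\one\{\xi_t\in I_k\}$. Expanding $v_t^2$
into exponentials, we see that $Z_k$ differs from the left side of
(\ref{e:low}) by at most
$2\sum_{n,n'}|\beta_n\beta_{n'}|W_k(\la_n+\la_{n'})$. This sequence is
moderate, so it remains to prove that $Z_k$ is moderate.

Put $d_{r,t}:=v_t\,(\psi_r(\xi_t+v_t)-\psi_r(\xi_t))$. Then $d_{r,t}\ge0$ and
$\sum_rd_{r,t}=v_t^2$. If $\xi_t\in I_k$, both $\xi_t$ and $\xi_t+v_t$ lie in
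$[a_k-M,a_k+1+M]$. The function $\psi_r$ is constant on this interval unless
the interval meets $(r,r+1)$ or $(-r-1,-r)$. This happens for at most $2M+3$
values of $r$, which do not depend on $t\in B_k$. Therefore
\[
Z_k\le(2M+3)\,2^{-k/2}\max_r\sum_{t\in B_k}d_{r,t}
\le(2M+3)\sum_n|\beta_n|\big(D_k(\xi+v,\la_n)+D_k(\xi,\la_n)\big).
\]
The right side is moderate by assumption.
\end{proof}

We now turn to the statistics $U_m$ and $V_m$.

\begin{lem}\label{l:UV}
(i) Under (C), $\sup_m(U_m(\ep)+V_m(\ep))<\infty$ a.s.

(ii) If $\ep_t$ are independent and symmetric, then
$\sup_m(U_m(\ep)-V_m(\ep))<\infty$ a.s.
\end{lem}

\begin{proof}
Fix $m$ and write $\kappa_t:=\kappa(b_{m,t}\ep_t)$. Consider the $4m^2$
sequences $X_t=\re(c\,\kappa_t\ee^{\ii t\theta})$, $t\le m$, with
$c\in\{\pm1,\pm\ii\}$ and $\theta=2\pi j/m^2$, $1\le j\le m^2$. The derivative
of $\sum_{t\le m}\kappa_t\ee^{\ii t\theta}$ is bounded by $m^2$, so
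\begin{equation}\label{e:grid}
\ell_mU_m(\ep)\le\pi+\sqrt2\,\max_X\sum_{t\le m}X_t .
\end{equation}

\textbf{(i)} Let $X$ be one of these sequences or the sequence $|\kappa_t|^2$,
and let $\Lambda_t:=\E_{t-1}\phi(b_{m,t}\ep_t)$. Since $\E_{t-1}\ep_t=0$, both
$\E_{t-1}X_t$ and $\E_{t-1}X_t^2$ are at most $\Lambda_t$. From $|X_t|\le1$ we
get $\ee^{X_t}\le1+X_t+X_t^2$, and so $\E_{t-1}\ee^{X_t}\le\ee^{2\Lambda_t}$.
Thus $\E\exp\sum_{t\le m}(X_t-2\Lambda_t)\le1$ and
\[
\Pr\Big(\sum_{t\le m}X_t>2\sum_{t\le m}\Lambda_t+4\ln m\Big)\le m^{-4}.
\]
The series $\sum_m(4m^2+1)m^{-4}$ converges. The claim follows from the
Borel--Cantelli lemma, (C), and (\ref{e:grid}).

\textbf{(ii)} By symmetry,
$\E\exp(X_t-|\kappa_t|^2/2)=\E(\ee^{-|\kappa_t|^2/2}\cosh X_t)\le1$. The same
argument shows that a.s., for large $m$, all $4m^2$ sums are at most
$\frac12\ell_mV_m(\ep)+4\ln m$. It remains to apply (\ref{e:grid}).
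\end{proof}

\begin{lem}\label{l:det}
Let $e\in\CC^\NN$, $v\in\Y$, and $e'=e+v$. Suppose that $U_m-V_m$ is bounded
above for both $e$ and $e'$, and that $V_m$ is bounded for at least one of
them. Then $v=0$.
\end{lem}

\begin{proof}
Since $v$ is bounded and $\kappa$ is $1$-Lipschitz, (\ref{e:b}) gives
$V_m(e)^{1/2}-V_m(e')^{1/2}=O(1)$. Hence $V_m$ and $U_m$ are bounded for both
sequences. For $z,z'\in\CC$,
\[
|\kappa(z')-\kappa(z)-(z'-z)|\le2|z'-z|\,(|\kappa(z)|+|\kappa(z')|).
\]
Indeed, the left side vanishes if $|z|,|z'|\le1$, and otherwise the last
factor is at least $1$. By the Cauchy--Schwarz inequality and (\ref{e:b}),
\[
\sum_{t\le m}|\kappa(b_{m,t}e'_t)-\kappa(b_{m,t}e_t)-b_{m,t}v_t|=O(\ell_m).
\]
Consequently, $\|\sum_{t\le m}b_{m,t}v_t\ee^{\ii t\theta}\|_\infty=O(\ell_m)$.
Suppose that $v$ has a frequency $\la$ with amplitude $\beta\ne0$. By
(\ref{e:Abel}), the last sum at $\theta=\la$ equals
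$\beta\sum_{t\le m}b_{m,t}+O(b_{m,1})$. Since $b_{m,1}=O(\sqrt{\ell_m})$, this
contradicts the last condition in (\ref{e:b}).
\end{proof}

We can now prove the theorem. The sequence $\Phi_m(e)$ is bounded exactly when
$U_m(e)-V_m(e)$ is bounded above and at least one of the sequences $T_K(e)$,
$V_m(e)$ is bounded. We work on the almost sure events supplied by Lemma
\ref{l:UV} and, under (S), by Lemma \ref{l:W} for $\re\ep$ and $\im\ep$. They
do not involve $y$. On them $\Phi_m(\ep)$ is bounded: under (C) by Lemma
\ref{l:UV}(i), and under (S) by Lemma \ref{l:UV}(ii) and (\ref{e:DW}).

Suppose that $v\in\Y$ and that $\Phi_m(\ep+v)$ is bounded. If (C) holds, or if
$V_m(\ep+v)$ is bounded, Lemma \ref{l:det} gives $v=0$. In the remaining case
(S) holds and both $T_K(\ep)$ and $T_K(\ep+v)$ are bounded. Then Lemma
\ref{l:Q} and (\ref{e:S}) give $\re v=\im v=0$. Since $x-u=\ep+(y-u)$, the
sequence $\Phi_m(x-u)$ is bounded for $u=y$ and for no other $u\in\Y$. Lemma
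\ref{l:sel} finishes the proof. \qed

\section{Exact thresholds and the critical amplitude}

\subsection{Necessary and sufficient conditions}

\begin{defin}
A class of noises \emph{admits recovery} if some estimator is strongly
consistent for every $y\in\Y$ and every noise in the class. The class
\emph{hides the amplitude} $\al\ne0$ if neither of the following tasks can be
solved for all its noises, even when $\al$ is known and only convergence in
probability is required:
\begin{itemize}
\item estimation of $N$ for the signals $0$ and $\al\ee^{-\ii\la t}$,
$\la\in[-\pi,\pi)$;
\item estimation of $\ee^{\ii\la}$ for the signals $\al\ee^{-\ii\la t}$,
$\la\in[-\pi,\pi)$.
\end{itemize}
\end{defin}

\begin{defin}
A probability density $f$ on $\CC$ is \emph{regular} if it is positive,
rotation invariant, and of class $C^2$, and if $\int(f_R/f)^3f<\infty$ for
every $R>0$, where
$f_R(z):=\max_{|u|\le R}(|\nabla f|+\|\nabla^2f\|)(z-u)$. Its score is
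$s_f:=-\nabla f/f$, viewed as a complex-valued function. Its Fisher
information is $F:=\int|s_f|^2f\in(0,\infty)$.
\end{defin}

Centered isotropic Gaussian densities are regular, since $f_R/f$ grows at most
exponentially. The Student densities $\frac\nu{2\pi}(1+|z|^2)^{-1-\nu/2}$,
$\nu>0$, are regular, since $f_R/f$ is bounded.

In the next two theorems, $\si_t\ge1$ is a given non-decreasing sequence and
\[
\Gamma_q:=\limsup_{m\to\infty}\frac1{\ln m}\sum_{t\le m}\si_t^{-q}.
\]

\begin{thm}[exact thresholds]\label{t:sharp}
Each of the following classes admits recovery if the stated condition holds,
and hides all sufficiently small amplitudes if it fails.
\begin{itemize}
\item[(i)] All independent symmetric noises with $Q_k(\re\ep,\de)\ge q_k$ and
$Q_k(\im\ep,\de)\ge q_k$ for all $k$ and $\de$, where $q_k\in(0,1/2]$ is an
arbitrary given sequence. The condition is
$\limsup_KK^{-1}\sum_{k<K}2^kq_k^2=\infty$.
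\item[(ii)] All independent centered noises with $\E|\ep_t|^p=O(\si_t^p)$,
where $p\in(1,2]$ is given. The condition is $\Gamma_{p/(p-1)}=\infty$.
\item[(iii)] The single noise $\ep_t=\si_t\zeta_t$, where $\zeta_t$ are i.i.d.
with a given regular density. The condition is $\Gamma_2=\infty$.
\end{itemize}
Recovery is achieved by the estimator of Theorem \ref{t:main}. Any window
serves in (i) and (iii), while in (ii) the window depends on $p$ and
$(\si_t)$.
\end{thm}

\begin{thm}[critical amplitude]\label{t:crit}
Let the noise be as in Theorem \ref{t:sharp}(iii), let $\Gamma_2<\infty$, and
put
\[
\al_*:=\frac2{\sqrt{F\,\Gamma_2}}\in(0,\infty].
\]
\begin{itemize}
\item[(i)] The noise hides every amplitude with $0<|\al|<\al_*$.
\item[(ii)] For every $a>\al_*$ there is an estimator, depending on $a$, $f$,
and $(\si_t)$, that is strongly consistent for all $y\in\Y$ whose amplitudes
all satisfy $|\al_n|\ge a$, including $y=0$.
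\end{itemize}
\end{thm}

The proofs occupy the rest of this section.

\begin{example}
Let $\si_t=\sqrt t$, so that $\Gamma_2=1$. For $f(z)=\pi^{-1}\ee^{-|z|^2}$ one
has $F=4$ and $\al_*=1$. In particular, (N3) cannot be extended to $\nu=1$.
For the Student densities, $F=2\nu(\nu+2)/(\nu+4)$, which gives
$\al_*=\sqrt{10/3}$ for Cauchy noise. In the normalization of \cite{LPP} one
has $F=2$. So the one-sided version of their problem has its transition
exactly at $\limsup(\ln m)^{-1}\sum_{t\le m}|g_t|^2=2$.
\end{example}

\subsection{Undetectable periodicities}

Consider weights $w_t>0$ such that
\begin{equation}\label{e:w}
w_t\text{ is non-increasing on each }B_k,\qquad
\sum_{k<K}2^kw_{2^k}=O(K).
\end{equation}
Put $H_m:=\sum_{t\le m}w_t$ and $\Gamma:=\limsup H_m/\ln m$. For a
non-increasing sequence, (\ref{e:w}) is equivalent to $\Gamma<\infty$ by
Cauchy condensation. In general, (\ref{e:w}) implies
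\[
w_t=O(\ell_t/t),\quad H_m=O(\ell_m),\quad \sum_tw_t^{3/2}<\infty,\quad
\sum_t\frac{w_t}{\ell_t^{4/3}}\le C\sum_t\frac{w_t}{H_t^{4/3}}<\infty .
\]
So, by Kolmogorov's strong law, independent centered variables $X_t$ satisfy
\begin{equation}\label{e:slln}
\sum_{t\le m}X_t=o(\ell_m^{2/3})\ \text{ a.s.}\qquad\text{whenever }
\E|X_t|^2=O(w_t).
\end{equation}

Let $\mu_t$ be probability measures on $\CC$. Let $\rho_{\theta,t}(z)$ be
probability densities with respect to $\mu_t$ that are positive, continuous,
and $2\pi$-periodic in $\theta$ for $\mu_t$-almost every $z$. On $\CC^\NN$
define $P_*:=\bigotimes_t\mu_t$ and
$P_\theta:=\bigotimes_t(\rho_{\theta,t}\mu_t)$.

\begin{prop}\label{p:low}
Assume (\ref{e:w}). Suppose that, uniformly in $\theta$, $\theta'$, and $t$,
\begin{align}
\int\rho_{\theta,t}\rho_{\theta',t}\,\dd\mu_t
&=1+c_1w_t\cos t(\theta-\theta')+O(w_t^{3/2}),\label{e:cov}\\
\int\rho_{\theta,t}\ln\rho_{\theta,t}\,\dd\mu_t
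&\le c_2w_t+O(w_t^{3/2}),\label{e:KL}
\end{align}
where $c_1,c_2>0$ and $c_2\Gamma<1$. Then there are no events $A_m$ determined
by $x(1),\dots,x(m)$ such that $P_*(A_m)\to0$ and $P_\theta(A_m)\to1$ for all
$\theta$. Nor is there an estimator $\wh z_m$ converging to $\ee^{\ii\theta}$
in $P_\theta$-probability for all $\theta$.
\end{prop}

\begin{proof}
Put $L_m(\theta):=\prod_{t\le m}\rho_{\theta,t}(x(t))$, and let $\E_*$ denote
expectation under $P_*$. Choose $\gamma\in(c_2\Gamma,1)$ and $\eta>1$ with
$\gamma\eta<1$.

\emph{Step 1.} The inequality $\rho\ln^2\rho\le(\rho-1)^2$ and (\ref{e:cov})
show that $\ln\rho_{\theta,t}(x(t))$ has variance $O(w_t)$ under $P_\theta$.
By (\ref{e:KL}) and (\ref{e:slln}), $\ln L_m(\theta)\le c_2H_m+o(\ell_m)$
holds $P_\theta$-a.s. So, for each $\theta$, the events
\[
G_{m,R}(\theta):=\{L_l(\theta)\le Rl^\gamma\text{ for all }l\le m\}
\]
satisfy $\inf_mP_\theta(G_{m,R}(\theta))\to1$ as $R\to\infty$.

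\emph{Step 2.} Let $d\in(0,\pi]$ be the distance between $\theta$ and
$\theta'$ modulo $2\pi$, and let $n:=\lceil(\pi/d)^\eta\rceil$. Applying
(\ref{e:Abel}) on each block, we obtain
\[
\Big|\sum_{n<t\le m}w_t\cos t(\theta-\theta')\Big|
\le\frac\pi d\sum_{k:\,2^{k+1}>n}w_{2^k}\le C\,n^{1/\eta}\,\frac{\ell_n}n
\le C'.
\]
Put $l:=\min(n,m)$. On $G_{m,R}(\theta)$ we have $L_l(\theta)\le Rn^\gamma$.
Independence, $\E_*L_l(\theta')=1$, and (\ref{e:cov}) now give
\[
\E_*\big(L_m(\theta)L_m(\theta')\one_{G_{m,R}(\theta)}\big)
\le Rn^\gamma\prod_{l<t\le m}\int\rho_{\theta,t}\rho_{\theta',t}\,\dd\mu_t
\le C''R\,d^{-\gamma\eta}.
\]
The right side is integrable in $(\theta,\theta')$. So, for fixed $R$, the
variables $\int_{-\pi}^\pi L_m(\theta)\one_{G_{m,R}(\theta)}\,\dd\theta$ are
bounded in $L^2(P_*)$. Their $L^1(P_*)$-distance from
$\int_{-\pi}^\pi L_m(\theta)\,\dd\theta$ equals
$\int_{-\pi}^\pi(1-P_\theta(G_{m,R}(\theta)))\,\dd\theta$. By Step 1 and
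dominated convergence, this tends to $0$ as $R\to\infty$, uniformly in $m$.
Hence the variables $\int_{-\pi}^\pi L_m(\theta)\,\dd\theta$ are uniformly
integrable.

\emph{Step 3.} Let $I\subset[-\pi,\pi]$ be an interval of positive length. By
Step 2, the martingale $\int_IL_m(\theta)\,\dd\theta$ converges a.s. and in
$L^1(P_*)$ to a limit $L^I$ with mean $|I|$. For events $A_m$ determined by
the first $m$ samples,
\begin{equation}\label{e:mix}
\int_IP_\theta(A_m)\,\dd\theta=\E_*(L^I\one_{A_m}).
\end{equation}
The right side tends to $0$ if $P_*(A_m)\to0$. This proves the first claim.

Each $L_n(\cdot)$ is bounded and bounded away from zero. So deleting the first
$n$ factors of $L_m$ does not change the event $\{L^I=0\}$. By the zero-one
law, $L^I>0$ a.s. Suppose that $\wh z_m$ exists, and take
$A_m=\{\re\wh z_m>0\}$, $I=[-1,1]$, and $I'=[2,3]$. Then (\ref{e:mix}) yields
\[
0<\E_*\min(L^I,L^{I'})\le\int_I(1-P_\theta(A_m))\,\dd\theta
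+\int_{I'}P_\theta(A_m)\,\dd\theta\to0,
\]
a contradiction.
\end{proof}

\begin{lem}\label{l:scale}
Assume (\ref{e:w}), and let $\zeta_t$ be i.i.d. with a regular density $f$.
Then the noise $w_t^{-1/2}\zeta_t$ hides every amplitude $\al\ne0$ with
$F|\al|^2\Gamma<4$.
\end{lem}

\begin{proof}
Put $\rho^u(z):=f(z-u)/f(z)$. For $|u|\le R$, Taylor's formula gives
\begin{equation}\label{e:Taylor}
|\rho^u-1|\le|u|\,f_R/f,\qquad |\rho^u-1-\re(\bar us_f)|\le|u|^2f_R/f .
\end{equation}
Rotation invariance implies $\int s_f^2f=0$. Hence, for $|u|=|u'|\le R$,
\[
\int\rho^u\rho^{u'}f=1+\int(\rho^u-1)(\rho^{u'}-1)f
=1+\frac F2\re(\bar uu')+O(|u|^3).
\]
Since $\rho\ln\rho=(\rho-1)+\frac12(\rho-1)^2+O(|\rho-1|^3)$ on $(0,\infty)$,
we also have $\int(\rho^u\ln\rho^u)f=F|u|^2/4+O(|u|^3)$.

Let $\mu_t$ be the law of $w_t^{-1/2}\zeta_t$. Take
$\rho_{\theta,t}(z)=\rho^u(\sqrt{w_t}\,z)$ with
$u=\al\sqrt{w_t}\,\ee^{-\ii\theta t}$, which is bounded in $t$. Then $P_*$ and
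$P_\theta$ are the laws of $x$ for the signals $0$ and
$\al\ee^{-\ii\theta t}$. Proposition \ref{p:low} applies with
$c_1=F|\al|^2/2$ and $c_2=F|\al|^2/4$.
\end{proof}

\subsection{Proof of Theorem \ref{t:sharp}}

\textbf{(i)} If the condition holds, the class is contained in (S). Suppose
that it fails. Put $w_t:=16q_k^2$ for $t\in B_k$, so that (\ref{e:w}) holds.
Let $\zeta_t$ be i.i.d. with independent standard normal real and imaginary
parts, and let $\ep_t=w_t^{-1/2}\zeta_t$. The function
$s\mapsto\Pr(|\re\zeta_1|\le s)$ is concave on $[0,1]$. So both parts of $\ep$
satisfy
\[
Q_k\ge\Pr(|\re\zeta_1|\le2q_k)\ge2q_k\Pr(|\re\zeta_1|\le1)\ge q_k .
\]
Thus $\ep$ belongs to the class, and Lemma \ref{l:scale} applies.

\textbf{(ii)} Put $w_t:=\si_t^{-p/(p-1)}$. Then $w_t\le1$ and
$w_t^p\si_t^p=w_t$. Suppose first that $H_m/\ell_m$ is unbounded. Define
\[
b_{m,t}:=(\ell_m/H_m)^{1/p}w_t\ \text{ if }H_m\ge\ell_m,\qquad
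b_{m,t}:=0\ \text{ otherwise}.
\]
Then $b_{m,t}\le1$ and
$\sum_{t\le m}b_{m,t}^2\le\sum_{t\le m}b_{m,t}^p\si_t^p\le\ell_m$. If
$H_m\ge\ell_m$, then $\ell_m^{-1}\sum_{t\le m}b_{m,t}=(H_m/\ell_m)^{1-1/p}$.
So (\ref{e:b}) holds. Since $\phi(z)\le|z|^p$, every noise in the class
satisfies (C).

Suppose now that $H_m=O(\ell_m)$, so that (\ref{e:w}) holds. Let $\mu_t$ give
mass $1-w_t$ to the origin and spread mass $w_t$ uniformly over the circle
$|z|=1/w_t$. Then
\[
\int z\,\dd\mu_t=\int z^2\,\dd\mu_t=0,\qquad
\int|z|^2\,\dd\mu_t=\frac1{w_t},\qquad \int|z|^p\,\dd\mu_t=\si_t^p .
\]
For $0<|\al|\le1/4$, put
$\rho_{\theta,t}(z):=1+2w_t\re(\bar\al\ee^{\ii\theta t}z)$. This is a density
with values in $[1/2,3/2]$ on the support of $\mu_t$. Under $P_\theta$, the
sample $x(t)$ has mean $\al\ee^{-\ii\theta t}$ and $p$-th absolute moment at
most $\frac32\si_t^p$. So $P_*$ and $P_\theta$ are laws of $x$ for the signals
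$0$ and $\al\ee^{-\ii\theta t}$, with noises from the class. Furthermore,
\[
\int\rho_{\theta,t}\rho_{\theta',t}\,\dd\mu_t
=1+2|\al|^2w_t\cos t(\theta-\theta').
\]
Since $\rho\ln\rho\le\rho^2-\rho$, conditions (\ref{e:cov}) and (\ref{e:KL})
hold with $c_1=c_2=2|\al|^2$. Proposition \ref{p:low} applies when
$2|\al|^2\Gamma<1$.

\textbf{(iii)} If $\Gamma_2=\infty$, then (S) holds by Example \ref{ex:S}(c).
Otherwise, apply Lemma \ref{l:scale} with $w_t=\si_t^{-2}$. \qed

\subsection{Proof of Theorem \ref{t:crit}}

Put $w_t:=\si_t^{-2}$, so that (\ref{e:w}) holds and $\Gamma=\Gamma_2$.
Statement (i) is Lemma \ref{l:scale}. In (ii) we have $0<\Gamma<\infty$ and
$a\sqrt\Gamma>2/\sqrt F$. The argument has three steps.

\emph{Step 1: transformation of the data.} Let $\chi:=c_R\,\kappa(s_f/R)$,
where $c_R>0$ is determined by $\int\chi\,\overline{s_f}\,f=2$. The function
$\chi$ is bounded and continuous, and it commutes with rotations. Hence
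$\int\chi f=\int\chi^2f=\int\chi s_ff=0$. As $R\to\infty$, we have
$R\kappa(s_f/R)\to s_f$ in $L^2(f)$, and so $\tau^2:=\int|\chi|^2f\to4/F$.
Fix $R$ so large that $\tau<a\sqrt\Gamma$, and then fix $h'$ and $h$ with
\[
\tau\sqrt\Gamma<h'<h<a\Gamma .
\]
By (\ref{e:Taylor}), $\E\chi(\zeta_t+u)=\int\chi\rho^uf=u+O(|u|^2)$ for
bounded $u$. So the transformed samples $\wt x_t:=\si_t\chi(x(t)/\si_t)$
satisfy
\begin{equation}\label{e:bias}
w_t\,(\E\wt x_t-y(t))=O(w_t^{3/2}).
\end{equation}
The variables $X_t:=w_t(\wt x_t-\E\wt x_t)$ are independent and centered, and
$|X_t|\le C\sqrt{w_t}\to0$. Since $y(t)/\si_t\to0$, bounded convergence gives
$\E(\re(\ee^{\ii\varphi}X_t))^2=(\tau^2/2+o(1))w_t$, uniformly in
$\varphi\in\RR$.

\emph{Step 2: the maximum of the noise.} Let
$Z_m(\theta):=\sum_{t\le m}X_t\ee^{\ii t\theta}$. For fixed $\beta>0$, Step 1
and Taylor's formula give
\[
\ln\E\exp\big(\beta\re(\ee^{\ii\varphi}Z_n(\theta))\big)
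\le(\beta^2\tau^2\Gamma/4+o(1))\ln n
\]
as $n\to\infty$, uniformly in $\theta$ and $\varphi$. Doob's inequality with
$\beta=2h'/(\tau^2\Gamma)$ yields
\[
\Pr\Big(\max_{m\le n}\re(\ee^{\ii\varphi}Z_m(\theta))>h'\ln n\Big)
\le n^{-(h')^2/(\tau^2\Gamma)+o(1)}.
\]
Take $n=2^K$. Let $\theta$ and $\varphi$ run over $Kn$ and $K$ equally spaced
points of a period, respectively. Since $(h')^2>\tau^2\Gamma$, the union bound
is summable in $K$. By Bernstein's inequality
$\|Z_m'\|_\infty\le m\|Z_m\|_\infty$, the maximum of
$\re(\ee^{\ii\varphi}Z_m(\theta))$ over this grid is at least
$(1-\pi/K)\cos(\pi/K)\|Z_m\|_\infty$ for $m\le n$ and $K\ge4$. Considering
$n/2<m\le n$, we conclude that
\begin{equation}\label{e:max}
\|Z_m\|_\infty\le h\ln m\quad\text{for large }m,\ \text{a.s.}
\end{equation}

\emph{Step 3: selection.} For $u\in\Y$, let
$S_l(u,\theta):=\sum_{t\le l}w_t(\wt x_t-u_t)\ee^{\ii t\theta}$ and
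\[
\Psi_m(x,u):=\max_{l\le m}\Big\{\big(\|S_l(u,\cdot)\|_\infty-h\ln l\big)_+
+\ell_l^{-2/3}\sum_\la|S_l(u,\la)|\Big\},
\]
where $\la$ runs over the frequencies of $u$. This is a criterion, because
each $\wt x_t$ is a bounded continuous function of $x(t)$. Let $\K_j$ consist
of the elements of $\Y_j$ whose amplitudes all have modulus at least $a$.

By (\ref{e:bias}), $\|S_l(y,\cdot)-Z_l\|_\infty=O(1)$. Together with
(\ref{e:max}), and with (\ref{e:slln}) at the frequencies of $y$, this shows
that $\Psi_m(x,y)$ is a.s. bounded. On this event, suppose that $\Psi_m(x,u)$
is bounded for some $u\in\bigcup_j\K_j$. By (\ref{e:Abel}), for each fixed
$\la$,
\[
S_l(u,\la)-S_l(y,\la)=\Delta(\la)H_l+O(1),
\]
where $\Delta(\la)$ is the coefficient of $\ee^{-\ii\la t}$ in $y-u$.

Suppose that $\la$ is a frequency of exactly one of $y$ and $u$. Then one term
on the left is $o(\ln l)$, and the other has modulus at most $h\ln l+O(1)$.
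Hence $a\Gamma\le|\Delta(\la)|\Gamma\le h$, contrary to the choice of $h$. So
$y$ and $u$ have the same frequencies. At each of them both terms are
$o(\ln l)$, and therefore $\Delta(\la)=0$. Thus $u=y$, and Lemma \ref{l:sel}
applies. \qed

\section{Discussion and further remarks}

\subsection{Decaying signals, asymmetric and dependent noise}

Let $x(t)=g_ty(t)+\zeta_t$, where $g_t\in(0,1]$ is a known non-increasing
envelope and $\zeta_t$ are i.i.d. In \cite[Section 5.1]{KP}, recovery is
proved for $g_t=t^{-\gamma}$, $\gamma<1/2$, and symmetric $\zeta_t$ with
finite variance. After division by $g_t$, Example \ref{ex:S}(c) gives recovery
for every symmetric law whenever $\sum_{t\le m}g_t^2$ is not $O(\ell_m)$. By
Theorem \ref{t:sharp}(iii), this condition is necessary for each regular
density. Symmetry is needed here only to identify the constant term of $y$.

\begin{prop}
There is an estimator that is strongly consistent for all $y\in\Y$ without the
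frequency $0$ and all noises $\ep_t=\si_t\zeta_t$, where $\zeta_t$ are i.i.d.
with an arbitrary law and $\si_t\ge1$ is any non-decreasing sequence with
$\Gamma_2=\infty$.
\end{prop}

\begin{proof}
Define $\wt T_K$ like $T_K$, with $|1-\ee^{\ii\theta}|D_k$ in place of $D_k$
in (\ref{e:T}). Take $\Psi_m(x,u):=\max_{2^K\le m+1}\wt T_K(x-u)$. Let $\K_j$
consist of the elements of $\Y_j$ with $|z_n-1|\ge1/j$ for all $n$.

Let $\xi$ be $\re\ep$ or $\im\ep$. Then
$\E\psi_r(\xi_t)=\E\psi_r((\xi_t)_+)-\E\psi_r((-\xi_t)_+)$ is a difference of
two non-decreasing sequences with values in $[0,1]$. By (\ref{e:DW}) and
(\ref{e:Abel}),
\[
|1-\ee^{\ii\theta}|D_k(\xi,\theta)\le4W_k(\theta)+4 .
\]
So $\wt T_K(\ep)$ is a.s. bounded. Condition (\ref{e:S}) holds by Example
\ref{ex:S}(c), applied to a constant multiple of $\si_t$. Suppose that
$v\in\Y$ lacks the frequency $0$ and that $\wt T_K(\ep+v)$ is bounded. Then
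$\re v$ and $\im v$ also lack this frequency, and Lemma \ref{l:Q} shows that
both vanish. Now apply Lemma \ref{l:sel}.
\end{proof}

Theorem \ref{t:main} also extends to dependent noise whose joint law is
invariant under all changes of signs. Conditionally on the sequence
$(\ep_t^2)$, such a noise is independent and symmetric. So it suffices that
the conditional laws satisfy (\ref{e:S}) a.s. This holds for every stationary
noise of this kind, with no moment or mixing assumption. Indeed, by the
ergodic theorem, $|\ep_t|\le2^{k/4}$ for all but $o(2^k)$ indices $t\in B_k$,
and Example \ref{ex:S} applies with $p_k=1$.

\subsection{Limitations}

The rule (\ref{e:sel}) is an exhaustive search. It is far more expensive than
the algorithm of \cite{KP}, and we claim no rate of convergence for it.
Condition (\ref{e:S}) is optimal among conditions on the concentrations, but
we do not claim that it is necessary for each individual known noise law.
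Theorem \ref{t:crit} leaves the case $|\al|=\al_*$ undecided. Finally, our
lower bounds use monotonicity within dyadic blocks. Without it, the arithmetic
structure of the set of accurate samples matters: the signal $1+(-1)^t$, for
instance, is invisible at odd times.

\begin{prob}
Characterize all sequences $\si_t\ge1$, with no monotonicity assumption, for
which independent Gaussian noise with variances $\si_t^2$ admits recovery.
\end{prob}

\end{document}
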